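# Identifiable Additive Noise Models Are Hard to Learn: A Tight Statistical–Computational Gap in the Fisher Ordering Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher Information Completion Search (FiCS) recovers a sparse additive noise model from low-dimensional marginals when its ordering margin $\Delta$ is positive. Identifiability does not require this margin. We prove that efficient algorithms nevertheless cannot dispense with it. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm recovers the causal order of every identifiable additive noise model. This holds with Gaussian noise, indegree at most seven, bounded total degree, nearly equal noise variances, and a density given in closed form. We then determine the cost of a small margin. On a class of $p$-node models with a constant identifiability gap, the sample complexity of graph recovery is $\Theta(\log p)$ regardless of $\Delta$. Under the randomized exponential time hypothesis, the sample complexity of polynomial-time recovery is $\Theta(\Delta^{-2}\log p)$, and a least-squares version of FiCS attains it. The same construction shows that deciding whether a given additive noise model is identifiable is coNP-hard.

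## 1 Introduction

Additive noise models (ANMs) are used in causal discovery because the observational distribution usually determines their directed acyclic graph (DAG) (Hoyer et al., 2009; Peters et al., 2014). The standard identifiability conditions also come with algorithms. Each supplies a test for a source or a leaf, and the graph is recovered one node at a time. One might therefore expect every identifiable ANM of bounded degree to be learnable in polynomial time.

Kang et al. (2026) ask whether sparsity reduces recovery of a nonlinear ANM to estimation in bounded dimension. Their algorithm, FiCS, achieves this when the best current source exceeds every nonsource in local Fisher information by a margin $\Delta>0$. The margin depends on the units of measurement, and it fails in several of their simulation designs. If small marginals already identify the graph with a constant gap, can an efficient algorithm do without the margin?

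We show that it cannot. The proof uses a *reversible block*: four variables that have additive noise in one order and in its reverse, but in no other order. Nonlinear links between blocks make the choice of directions a satisfiability problem. Rescaling one end of each block creates a positive ordering margin, which reveals the solution at a rate of $O(\Delta^2)$ nats per block and sample. An efficient algorithm must collect enough samples to read this signal.

The paper has three main results.

- **Hardness under identifiability.** Recovering an identifiable, correctly specified Gaussian ANM of bounded degree is NP-hard under randomized reductions. The noise variances can lie in $[1-\eta,1]$ for any fixed $\eta>0$, and all ordering margins can be nonnegative.

- **A tight statistical–computational gap.** On the class of Definition 2, DAG recovery has the following sample complexity. The last column assumes the randomized exponential time hypothesis.

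  | Ordering margin | Unrestricted computation | Polynomial time |
  |---|---|---|
  | at least $\Delta>0$ | $\Theta(\log p)$ | $\Theta(\Delta^{-2}\log p)$ |
  | at least $0$ | $\Theta(\log p)$ | impossible |

- **No efficient characterization of identifiability.** The DAGs that represent one distribution as an ANM can be in bijection with the solutions of any 3-CNF formula. Hence no necessary and sufficient condition for identifiability is checkable in polynomial time unless $\mathrm P=\mathrm{NP}$.

## 2 Related Work

**Recovery from local certificates.** Source-first methods use equal or suitably ordered noise variances (Chen et al., 2019; Gao et al., 2020), or a Fisher ordering margin (Kang et al., 2026). Reisach et al. (2021) emphasized how much causal information measurement scales can carry. Leaf-first methods use conditional bivariate identifiability (Peters et al., 2014) or nonlinearity in every parent (Rolland et al., 2022). Rothenhäusler et al. (2018) characterize the equivalence classes of partially linear Gaussian models whose mechanisms are additive across parents. Our mechanisms contain interactions: one parent changes the linear effect of another.

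**Hardness of Bayesian network learning.** Optimizing a network score is NP-hard (Chickering, 1996), even in the large-sample limit (Chickering et al., 2004). Bhattacharyya et al. (2025) prove hardness under the promise that a network with few parameters exists. These results concern discrete networks and do not assume a functional model that identifies the DAG. To our knowledge, hardness was not previously known for identifiable ANMs of constant degree.

**Gaps from worst-case assumptions.** Zhang et al. (2014) obtain a statistical–computational gap for sparse regression from a worst-case assumption. Blanc et al. (2025) obtain sample–time tradeoffs in PAC learning by making samples reveal an NP witness. Our lower bound uses the same principle, with a change of measure to simulate the revealed information. A reversible block imposes a betweenness constraint (Opatrny, 1979), and the resulting combinatorial problem is a variant of polygraph acyclicity (Papadimitriou, 1979). Grouping clauses to obtain a sparse witness is standard in parameterized complexity (Chen et al., 2006).

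## 3 ANM Identifiability via Reversible Blocks

### 3.1 Additive Noise Models and Fisher Margins

An ANM on a DAG $G$ with node set $V=[p]$ is a system
$$X_v=f_v(X_{\mathrm{Pa}(v)})+\varepsilon_v$$
with independent noises, where each $f_v$ is continuous and nonconstant in every parent. It is *Gaussian* if $\varepsilon_v\sim N(0,\sigma_v^2)$. Let $\mathcal G(P)$ be the set of DAGs of all ANMs with law $P$, with no restriction on noise laws or indegree. A model with law $P$ is *identifiable* if $|\mathcal G(P)|=1$.

Following Kang et al. (2026), let $I_v(T)$ be the location Fisher information of $X_v$ given $X_T$, averaged over $X_T$. It is nondecreasing in $T$ by convexity of Fisher information. If the ANM is Gaussian and $T$ contains only nondescendants of $v$, the conditional score is $-\mathbb E[\varepsilon_v\mid X_v,X_T]/\sigma_v^2$. Hence
$$\Gamma_v(T):=\sigma_v^{-2}-I_v(T)=\sigma_v^{-4}\,\mathbb E\operatorname{Var}(\varepsilon_v\mid X_v,X_T).\tag{1}$$

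For an ancestral set $S$, let $\mathrm{Src}(S)$ be the set of nodes outside $S$ whose parents all lie in $S$. Suppose a nonsource remains and $q$ is at least the maximum indegree. The *ordering margin* is
$$g_q(S)=\max_{u\in\mathrm{Src}(S)}\sigma_u^{-2}-\max_{v\notin S\cup\mathrm{Src}(S)}\ \max_{T\subseteq S,\ |T|\le q}I_v(T).$$

### 3.2 A Block with Exactly Two Orders

Fix a rational $\eta\in(0,1/2]$ and put $\nu=(1+\eta/2)^{-1}$. For $\theta\in\mathbb R$, define
$$t=\frac{\sqrt\eta}{8}(1+\sin\theta),\qquad \rho=\sqrt{(1-t^2)^2-(1-\eta)},\qquad s=\frac{t\rho+\sqrt{\eta-t^2}}{1-t^2}.$$
Let $Z_1,Z_4$ be independent standard normal variables. Independently of them, let $(\zeta_2,\zeta_3)$ be centered Gaussian with variances $1-t^2$ and covariance $\rho$. Set
$$Z_2=\sqrt\nu\,(sZ_1+tZ_4+\zeta_2),\qquad Z_3=\sqrt\nu\,(tZ_1+sZ_4+\zeta_3).\tag{2}$$
The covariance matrix $\Sigma(\theta)$ of $(Z_1,\dots,Z_4)$ is invariant under reversal of the coordinates.

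**Lemma 1 (Reversible block).** *The conditional variances are as follows.*

| Given | $Z_1$ | $Z_2$ | $Z_3$ | $Z_4$ |
|---|---|---|---|---|
| nothing | $1$ | $\nu(1+s^2)$ | $\nu(1+s^2)$ | $1$ |
| $Z_1$ | | $\nu$ | $\nu(1+s^2-t^2)$ | $1$ |
| $Z_1,Z_2$ | | | $\nu$ | $1-t^2$ |
| $Z_1,Z_2,Z_3$ | | | | $1-\eta$ |
| $Z_1,Z_4$ | | $\nu(1-t^2)$ | $\nu(1-t^2)$ | |

*The only orders in which all successive conditional variances are constant in $\theta$ are $(1,2,3,4)$ and $(4,3,2,1)$.*

The parameter $\theta$ will be the value of another observed variable, so a nonconstant variance violates additivity. Because $Z_1$ and $Z_4$ are independent, selecting one does not raise the Fisher information of the other. This keeps the ordering margin from becoming negative.

### 3.3 Equivalence Classes of Block Networks

**Definition 1 (Network).** A *network* is a DAG $D$ on $V$ with indegree and outdegree at most two, together with a partition of $V$ into blocks. Each block is a singleton or a quadruple $K=(K_1,K_2,K_3,K_4)$. Every quadruple satisfies the following conditions.

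1. No arc of $D$ joins two of its nodes.
2. Each of $K_1,K_4$ has at most one $D$-parent, and they do not share a $D$-parent.
3. It has two singletons of its own, a *context* $z_K$ and a *gate* $y_K$. The only $D$-child of $z_K$ is $y_K$. The $D$-children of $y_K$ are $K_2$ and $K_3$, which have no other $D$-parent.

A *state* $\omega$ assigns to each quadruple either the forward path $K_1\to K_2\to K_3\to K_4$ or the backward path $K_4\to K_3\to K_2\to K_1$. Adding these paths to $D$ gives a digraph $D^\omega$. We call $\omega$ *acyclic* if $D^\omega$ is.

Fix a positive integer $A$, a number $\Delta\in[0,\eta/4]$, and a state $\tau$, called the *hint*. The hint need not be acyclic. Put $\lambda_v=(1-\Delta)^{-1/2}$ if $v$ is the last node of a path of $\tau$, and $\lambda_v=1$ otherwise. Let $\Lambda_K=\operatorname{diag}(\lambda_v:v\in K)$ and
$$w_v(x)=x_v-A\sum_{u\in\mathrm{Pa}_D(v)}\sin x_u .$$
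Writing $\mathsf N(\cdot\,;\Sigma)$ for a centered Gaussian density, define $P_{\tau,\Delta}$ by the density
$$h(x)=\prod_{\text{singletons }v}\mathsf N\big(w_v(x);1\big)\prod_{\text{quadruples }K}\mathsf N\big(w_K(x);\Lambda_K\Sigma(x_{z_K})\Lambda_K\big).\tag{3}$$
At $\Delta=0$ the hint has no effect, and we write $P_0$.

This law can be sampled without knowing an acyclic state. Write $W_v=w_v(X)$. First draw independent $W_v\sim N(0,\lambda_v^2)$ for all singletons and all end nodes $K_1,K_4$. Then compute $X$ along a topological order of $D$. When $X_{z_K}$ becomes available, draw $(W_{K_2},W_{K_3})$ from Equation (2), with $\theta=X_{z_K}$ and $Z_j=W_{K_j}/\lambda_{K_j}$ for $j=1,4$. The map $x\mapsto w(x)$ is a bijection with unit Jacobian, so the result has density $h$.

**Theorem 1 (Equivalence class of a network).** *For every network and all $A,\Delta,\tau$ as above, there is a bijection $\omega\mapsto G_\omega$ from the acyclic states onto $\mathcal G(P_{\tau,\Delta})$. The DAG $G_\omega$ has the same topological orders as $D^\omega$, indegree at most $7$, and outdegree at most $11$. It carries a Gaussian ANM with law $P_{\tau,\Delta}$.*

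### 3.4 Complexity of Identifiability

Let $H$ be a graph whose vertices are partitioned into $k$ nonempty cliques, called parts. An *independent transversal* is an independent set with one vertex in each part.

**Lemma 2 (Encoding).** *From $H$ one can construct in polynomial time a network with $O(|V(H)|+|E(H)|)$ nodes whose acyclic states are in explicit bijection with the independent transversals of $H$. Every acyclic state has exactly $2k$ forward quadruples.*

**Corollary 1 (Complexity of identifiability).** *Fix $\eta$ and $A$.*

*(a) Given a network, it is NP-complete to decide whether $P_0$ is the law of an ANM, and #P-complete to compute $|\mathcal G(P_0)|$.*

*(b) Given the structural equations of a Gaussian ANM with indegree at most $7$, it is coNP-hard to decide whether the model is identifiable.*

By contrast, the size of a Markov equivalence class is computable in polynomial time (Wienöbst et al., 2021).

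## 4 Greedy and Exhaustive Search

### 4.1 Model Class

Fix $d\ge1$, constants $B,\gamma>0$, and a finite dictionary of continuous functions $\psi_l:\mathbb R^d\to\mathbb R$. We require that $|\psi_l(x)|\le B(1+\|x\|)$ and that each $\psi_l$ is computable to any precision in polynomial time. With $x_0:=0$, put
$$\mathcal F(S)=\Big\{\sum_l\alpha_l\psi_l(x_{j_1},\dots,x_{j_d}):\ \|\alpha\|_1\le B,\ \ j_1,\dots,j_d\in S\cup\{0\}\Big\}.$$
The *residual defect* of $v$ given $S$ is
$$\delta_v(S)=\inf_{\substack{f\in\mathcal F(S)\\ \sigma>0}}\ \max_{\substack{U\subseteq S\\ |U|\le2d}}\ \sup_{r,x}\Big|\mathbb P\big(X_v-f(X)\le r,\ X_U\le x\big)-\Phi(r/\sigma)\,\mathbb P(X_U\le x)\Big|,$$
where $\Phi$ is the standard normal distribution function. It measures how far the best residual is from independent Gaussian noise, using marginals of at most $3d+1$ variables. For an order $\pi$, let $S_v^\pi$ be the set of predecessors of $v$.

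**Definition 2 (Separated identifiable models).** The class $\mathcal M_p(\Delta)$ consists of the Gaussian ANMs on $p$ nodes with the following properties.

1. **Regularity.** For every $v$, we have $f_v\in\mathcal F(\mathrm{Pa}(v))$, $\sigma_v^2\in[1-\eta,1]$, and $\mathbb E\exp(X_v^2/B^2)\le2$.
2. **Fisher separation.** We have $g_d(S)\ge\Delta$ at every ancestral set with a remaining nonsource. Also, $\Gamma_v(T)\ge\gamma$ for every set $T$ of at most $d$ nondescendants that omits a parent of $v$.
3. **Identifiability with a gap.** The model is identifiable, and $\max_v\delta_v(S_v^\pi)\ge\gamma$ for every order $\pi$ that is not topological.

For $\Delta>0$, condition 2 is the Fisher separation of Kang et al. (2026). Condition 3 says that a residual test on a small marginal refutes every wrong order.

### 4.2 Estimators

Given $n$ independent observations, let $\widehat R_v(S)$ be the least empirical mean of $(X_v-f(X))^2$ over $f\in\mathcal F(S)$. Let $\widehat\delta_v(S)$ be the residual defect of the empirical distribution.

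**Ordering estimation.** *Least-squares FiCS* starts from $S=\varnothing$ and repeatedly appends a node $v\notin S$ that minimizes $\widehat R_v(S)$. This is the FiCS ordering rule with $1/\widehat R_v$ in place of the estimated Fisher information. It is also a dictionary version of the rule of Chen et al. (2019). *Exhaustive search* instead minimizes $\max_v\widehat\delta_v(S_v^\pi)$ over all orders, in the spirit of Hoyer et al. (2009).

**Parent selection.** Given the order $\pi$, both estimators assign to $v$ a smallest set $T\subseteq S_v^\pi$ with $|T|\le d$ and $\widehat R_v(T)\le\widehat R_v(S_v^\pi)+\gamma/8$.

Least-squares FiCS solves $O(p^{d+1})$ convex quadratic programs of fixed dimension, so it runs in polynomial time.

## 5 Statistical and Computational Guarantees

Constants in this section may depend on $\eta,d,B,\gamma$ and the dictionary, but not on $p$ or $\Delta$.

### 5.1 Upper Bounds

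**Theorem 2 (Recovery).** *There is a constant $C$ such that, for every model in $\mathcal M_p(\Delta)$ with $0\le\Delta\le1$, each of the following holds with probability at least $1-1/p$.*

*(a) Exhaustive search returns the true DAG if $n\ge C\log p$.*

*(b) Least-squares FiCS returns the true DAG if $\Delta>0$ and $n\ge C\Delta^{-2}\log p$.*

### 5.2 Fisher Separation of Block Networks

**Proposition 1 (A correct hint gives a margin).** *For every $\eta$ as above and $d=7$, there are $A,B,\gamma$ and a dictionary with the following property. If a network on $p$ nodes has a unique acyclic state $\omega$, then the ANM on $G_\omega$ with law $P_{\omega,\Delta}$ belongs to $\mathcal M_p(\Delta)$ for every $\Delta\in[0,\eta/4]$.*

From now on, the class has these parameters.

### 5.3 Lower Bounds

The *randomized exponential time hypothesis* (rETH) states that, for some $\epsilon>0$, no bounded-error randomized algorithm decides 3-SAT on $\ell$ variables in time $O(2^{\epsilon\ell})$. An algorithm here is a randomized Turing machine that reads binary expansions of the samples. It *orders* a class if, for all large $p$ and every model in the class, it outputs a topological order with probability at least $2/3$. Recovering the DAG is at least as hard.

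**Theorem 3 (Computational cost of a small margin).** *Let $\Delta_p\in(0,\eta/4]$ be a rational sequence computable in time polynomial in $p$.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm orders $\mathcal M_p(0)$ in time polynomial in $p$. This holds even on the network models in the class, with the density (3) given as input.*

*Under rETH, there is also a constant $c>0$, independent of the sequence and the algorithm, for which the following hold.*

*(b) No algorithm orders $\mathcal M_p(\Delta_p)$ in time polynomial in $p$ from $n\le c\Delta_p^{-2}\log p$ samples.*

*(c) No algorithm orders $\mathcal M_p(\Delta_p)$ in time $O(2^{cp})$ from $n\le c\Delta_p^{-2}$ samples.*

Theorems 2(b) and 3(b) match whenever $1/\Delta_p$ is polynomially bounded. At $\Delta_p=1/p$, for example, $O(\log p)$ samples determine the graph, but polynomial-time recovery needs $\Omega(p^2\log p)$ samples.

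Theorem 2(a) is also tight. By Proposition 1, the class contains the $p(p-1)$ networks with one arc and no quadruples. Each has Kullback–Leibler divergence at most $A^2/2$ from the standard Gaussian law. Fano's inequality then gives $n=\Omega(\log p)$ for DAG recovery.

## 6 Discussion

On the class studied here, marginals of bounded dimension determine the graph, and logarithmically many samples estimate them well enough. The difficulty lies in assembling them into an order. The ordering margin removes this difficulty. Under rETH, no polynomial-time method improves on the greedy sample bound by more than a constant factor, whether it searches for sources, searches for leaves, or optimizes a global score.

The lower bounds are worst-case statements. The hard models are unfaithful, and some mechanisms are linear in one parent when the others are fixed. Success probabilities are continuous in total variation, so the bounds for sample-based algorithms extend to any class that approximates these models arbitrarily well. Quantitative assumptions, such as strong faithfulness or a lower bound on nonlinearity, are not ruled out as substitutes for the margin.

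The upper bounds use a finite dictionary, and we have not optimized the constants. It remains open whether indegree two already suffices for hardness.

## References

- A. Bhattacharyya, D. Choo, S. Gayen, and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. *AAAI*, 2025.
- G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. *FOCS*, 2025.
- C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. *J. Comput. Syst. Sci.*, 2008.
- J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 2006.
- W. Chen, M. Drton, and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 2019.
- D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data*, 1996.
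- D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 2004.
- M. Gao, Y. Ding, and B. Aragam. A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*, 2020.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS 21*, 2009.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
- B. Kang, D. Lee, E. Song, and G. Park. Local Fisher information enables sparse causal discovery. arXiv:2610.04291, 2026.
- J. Opatrny. Total ordering problem. *SIAM J. Comput.*, 1979.
- C. Papadimitriou. The serializability of concurrent database updates. *J. ACM*, 1979.
- J. Peters, J. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.
- A. Reisach, C. Seiler, and S. Weichwald. Beware of the simulated DAG! Causal discovery benchmarks may be easy to game. *NeurIPS*, 2021.
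- P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.
- D. Rothenhäusler, J. Ernest, and P. Bühlmann. Causal inference in partially linear structural equation models. *Ann. Statist.*, 2018.
- L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.
- M. Wienöbst, M. Bannach, and M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. *AAAI*, 2021.
- Y. Zhang, M. Wainwright, and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

## A Proofs of the Main Results

### A.1 Proof of Lemma 1

The definitions give $0\le t\le\sqrt\eta/4$ and $0<\rho\le\sqrt\eta$. Hence
$$t^2\le\eta/16,\qquad 15\eta/16\le s^2<1.\tag{4}$$
Put $b=1-t^2$. Then $b^2-\rho^2=1-\eta$ and $bs-t\rho=\sqrt{\eta-t^2}$, so
$$b\{b(s^2+t^2)-2st\rho\}=(bs-t\rho)^2+t^2(b^2-\rho^2)=b\eta .$$

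Given $Z_1$, the pair $(Z_2,Z_3)/\sqrt\nu$ has variances $t^2+b=1$ and $s^2+b$, and covariance $st+\rho$. The determinant of its covariance matrix is
$$b(s^2+t^2)-2st\rho+b^2-\rho^2=1.$$
Thus $\operatorname{Var}(Z_2\mid Z_1)=\operatorname{Var}(Z_3\mid Z_1,Z_2)=\nu$. Conditioning first on $(Z_1,Z_4)$ gives $\det\Sigma(\theta)=\nu^2(1-\eta)$. Therefore $\operatorname{Var}(Z_4\mid Z_1,Z_2,Z_3)=1-\eta$. The other entries follow directly from Equation (2).

At $t=0$ we have $s=ds/dt=\sqrt\eta$. So $s^2$, $s^2-t^2$ and $t^2$ are nonconstant analytic functions of $\theta$. An order with constant variances must therefore start at an end, say at $1$. It must continue with $2$ or $4$. No step is possible after $\{1,4\}$, and only $3$ can follow $\{1,2\}$. ∎

Since $\Sigma(\theta)$ has bounded entries and constant determinant, its eigenvalues lie in a fixed compact subset of $(0,\infty)$. So do all its conditional variances.

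### A.2 Proof of Theorem 1

**Marginals of closed sets.** Call $S$ *closed* if it contains the $D$-parents of its members. For closed $S$, the marginal density $h_S$ is obtained from Equation (3) by replacing each block $K$ with $K\cap S$ and its covariance with the corresponding submatrix.

To see this, integrate out $V\setminus S$ in reverse topological order of $D$. When a node is removed, it has no remaining $D$-child. If it is a context $z_K$, then $K_2$ and $K_3$ have already been removed, and the remaining covariance of $K$ does not depend on $x_{z_K}$. The removed variable therefore appears only as one Gaussian coordinate of its own block.

It follows that, if $S$ and $S\cup\{v\}$ are closed and $v\in K\setminus S$, then $X_v$ given $X_S=x$ is Gaussian with mean and variance
$$\mu(x)=A\sum_{u\in\mathrm{Pa}_D(v)}\sin x_u+\sum_{u\in K\cap S}\frac{\lambda_v}{\lambda_u}\beta_{vu}(x_{z_K})\,w_u(x),\qquad \varsigma^2(x_{z_K})=\lambda_v^2\operatorname{Var}(Z_v\mid Z_{K\cap S}).\tag{5}$$
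Here the $\beta_{vu}$ are the coefficients of the regression of $Z_v$ on $Z_{K\cap S}$ at $\theta=x_{z_K}$. They are analytic and periodic. For a singleton, the second sum is empty and the variance is one. Equation (5) involves at most seven coordinates: three members of $K$, the context, the gate, and the $D$-parents of the two ends.

**Every acyclic state gives an ANM.** Take a topological order of $D^\omega$. Its prefixes are closed, and Lemma 1 shows that the variances in Equation (5) are constant. The chain rule therefore represents $h$ as a Gaussian ANM. Its mechanisms depend on $\omega$ but not on the chosen order. Define $G_\omega$ by taking as parents the coordinates on which these mechanisms depend.

The indegree is at most seven. A context has at most five children. The children of any other node lie in its own block or in the blocks of its at most two $D$-children, so there are at most eleven. Since $s>0$, the DAG contains $K_1\to K_2$ for each forward quadruple and $K_4\to K_3$ for each backward quadruple.

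**Every ANM order respects $D$.** Consider any ANM with density $h$, and any of its topological orders. We show by backward induction that all prefixes are closed. The set $V$ is closed. Suppose that the prefix $S\cup\{v\}$ ending at $v$ is closed. It suffices to show that $v$ has no $D$-child in $S$.

The conditional laws of $X_v$ given $X_S=x$ are translates of one law for almost every $x$. By continuity of the mechanism and of the conditional density, this holds for every $x$.

Suppose a block $K$ contains a $D$-child of $v$ that lies in $S$. Let $e$ be the indicator vector of the $D$-children of $v$ in $K\cap S$. Fix $x$, and for $a\in\mathbb R$ let $\ell_a$ be the log-density of $X_v$ given $X_S=x+ae$.

Each variable enters the factors of other blocks only through bounded periodic functions. Since $v\notin K$, it follows that
$$\ell_a(r)=-\tfrac12\kappa_ar^2+b_ar+O_a(1)\qquad(|r|\to\infty),$$
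where $\kappa_a>0$ and $b_a$ is bounded in $a$. The translation property gives $\ell_a(r)=\ell_0(r-m_a)$ for some $m_a$. Comparing coefficients yields $\kappa_a=\kappa_0$ and $m_a=(b_a-b_0)/\kappa_0$. Thus $m_a$ is bounded. As $\ell_0$ is continuous, $\ell_a(\pi/2)-\ell_a(0)$ is bounded in $a$.

Now let $\Omega$ be the precision matrix of the factor of $K\cap S$. It depends on neither $a$ nor $x_v$, because a context has no $D$-child in a quadruple. The logarithms of all other factors are bounded in $a$ for fixed $x_v$. Expanding the quadratic form of $K\cap S$ gives
$$\ell_a(\pi/2)-\ell_a(0)=aA\,e^\top\Omega e+O(1)\qquad(|a|\to\infty).$$
This is unbounded, which is a contradiction.

**There are no other representations.** Since all prefixes are closed, Equation (5) applies at every step. Additivity forces constant variances. By Lemma 1, the order is topological for some $D^\omega$. The mechanisms are continuous and $h>0$, so they equal the means in Equation (5) up to constants. The DAG is therefore $G_\omega$.

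In particular, every topological order of $G_\omega$ is topological for some $D^{\omega'}$. The edges $K_1\to K_2$ or $K_4\to K_3$ force $\omega'=\omega$. Hence $G_\omega$ and $D^\omega$ have the same topological orders, and distinct states give distinct DAGs. ∎

### A.3 Proof of Lemma 2 and Corollary 1

**Construction.** For each vertex $i$ of $H$, create two quadruples $L^i,M^i$ with their contexts and gates. Arrange each part in a cycle, and let $i^+$ be the successor of $i$. Add the following links:

- $L^i_1\to M^i_1$, $\ M^i_2\to z_{L^i}$, and $L^i_4\to M^i_4$ for every $i$;
- $L^i_4\to z_{L^j}$ for every ordered pair of adjacent vertices $i,j$;
- $M^i_2\to M^{i^+}_4$ for every $i$.

Before block paths are added, the digraph is acyclic. Indeed, every arc goes from left to right in the following list of node types:
$$\{z_M,L_1,L_4\},\quad y_M,\quad\{M_2,M_3\},\quad z_L,\quad y_L,\quad\{L_2,L_3,M_1,M_4\}.$$

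Route the outgoing links of each node through a binary out-tree of new singletons, and its incoming links through a binary in-tree of new singletons. Attach each tree to its node by a single arc. The result is a network of the claimed size. Paths through new nodes correspond exactly to links, so we may check acyclicity using the links.

**An acyclic state gives a transversal.** We omit the superscript $i$ where possible. If $L$ is forward and $M$ is backward, there is a cycle
$$M_4\to M_3\to M_2\to z_L\to y_L\to L_3\to L_4\to M_4.$$
If $L$ is backward and $M$ is forward, there is a cycle
$$L_1\to M_1\to M_2\to z_L\to y_L\to L_2\to L_1.$$
So $L^i$ and $M^i$ have the same direction. Call $i$ *selected* if both are forward.

For selected $i$, there is a path from $z_{L^i}$ to $L^i_4$. Two adjacent selected vertices would therefore create a cycle. For unselected $i$, there is a path from $M^i_4$ to $M^i_2$. A part with no selected vertex would therefore create a cycle. Since the parts are cliques, the selected vertices form an independent transversal.

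**A transversal gives an acyclic state.** Select the vertices of the transversal, and list the nodes in four stages.

1. List $z_M,y_M$ for every vertex. Then list $L_1,M_1,M_2,M_3$ for each selected vertex, and $L_4$ for each unselected vertex.
2. Go around each part, starting after its selected vertex. List $M_4,M_3,M_2$ for each unselected vertex.
3. List $z_L,y_L,L_2,L_3,L_4,M_4$ for each selected vertex.
4. List $z_L,y_L,L_3,L_2,L_1,M_1$ for each unselected vertex.

Every link, gate arc and block path points forward in this list. For a link $L^i_4\to z_{L^j}$ with $i$ selected, this holds because $j$ is unselected. Lemma 2 follows. ∎

**From formulas to transversals.** Consider a CNF formula in which every variable occurs, and divide its clauses into $k$ groups. For each group, create a part whose vertices are the assignments to the group's variables that satisfy its clauses. Join two vertices if they lie in the same part or disagree on a variable. Independent transversals then correspond bijectively to satisfying assignments.

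**Proof of Corollary 1.** Use one clause per group. By Lemma 2 and Theorem 1, $|\mathcal G(P_0)|$ is the number of satisfying assignments. Acyclicity of a state is checkable in polynomial time, so (a) follows from the completeness of 3-SAT and #3-SAT.

For (b), take a 3-CNF formula $\varphi$ in variables $u_1,\dots,u_\ell$. Add a new literal $u_0$ to every clause, and add the clauses $\neg u_0\vee u_j$ for $1\le j\le\ell$. The all-true assignment satisfies the new formula, and Equation (5) gives the structural equations of the corresponding ANM. The other solutions are the solutions of $\varphi$ with $u_0$ false. So this ANM is identifiable if and only if $\varphi$ is unsatisfiable. ∎

### A.4 Proof of Theorem 2

**Population risks.** Let $R_v(S)=\min_{f\in\mathcal F(S)}\mathbb E(X_v-f(X))^2$, where $S$ contains only nondescendants of $v$. If $S\supseteq\mathrm{Pa}(v)$, then $R_v(S)=\sigma_v^2$.

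Each $f\in\mathcal F(S)$ depends on a set $T\subseteq S$ of at most $d$ variables, and $\mathbb E[(X_v-f)\varepsilon_v]=\sigma_v^2$. Conditioning on $(X_v,X_T)$ and applying Cauchy–Schwarz gives
$$\mathbb E(X_v-f)^2\ge1/I_v(T).$$
All noise informations lie in $[1,2]$, and $1/(I-a)\ge1/I+a/4$ for $0\le a<I\le2$. Fisher separation therefore has two consequences.

- At an ancestral set $S$, each nonsource has risk at least $\Delta/4$ above that of the best source.
- If a nondescendant set $T$ with $|T|\le d$ omits a parent of $v$, then $R_v(T)\ge\sigma_v^2+\gamma/4$.

**Concentration.** Each empirical squared error is a linear combination of empirical second moments of $X_v$ and the dictionary functions, with coefficients of bounded $\ell_1$ norm. There are $O(p^{d+1})$ such moments, and their summands are uniformly subexponential.

The events in the definition of $\delta_v$ belong to $p^{O(d)}$ classes of bounded VC dimension. Indeed, once the coordinates are fixed, each event is an orthant or the intersection of an orthant with a halfspace in finitely many features.

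Bernstein's inequality, the VC inequality and a union bound now give the following for $n\ge C\log p$. With probability at least $1-1/p$,
$$\max_{v,S}\ \max\big\{|\widehat R_v(S)-R_v(S)|,\ |\widehat\delta_v(S)-\delta_v(S)|\big\}\le\epsilon_n:=C'\sqrt{\log p/n}.$$

**Recovery.** Topological orders have zero defect at every step. So exhaustive search returns a topological order if $\epsilon_n<\gamma/2$. Least-squares FiCS selects a source at every step if $\epsilon_n<\Delta/8$.

Given a topological order and $\epsilon_n<\gamma/16$, the sets that pass the parent test are exactly those containing $\mathrm{Pa}(v)$. The smallest is $\mathrm{Pa}(v)$. ∎

### A.5 Proof of Proposition 1

We first choose $A$.

**Lemma 3 (A missing $D$-parent).** *There is an integer $A$, depending only on $\eta$, with the following property. If $S$ is closed and $v\notin S$ has a $D$-parent outside $S$, then $I_v(S)\le1/4$ and $\mathbb E\operatorname{Var}(X_v\mid X_S)\ge4$.*

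*Proof.* Let $u$ be the last missing $D$-parent of $v$ in a topological order of $D$. Let $S'$ consist of all nodes other than $u$ and its $D$-descendants. Then $S\subseteq S'$, and the sets $S'$, $S'\cup\{u\}$ and $S'\cup\{u,v\}$ are closed.

The node $u$ is neither a member nor the context of the block of $v$, and it has no $D$-child in $S'$. Two applications of Equation (5) show that, given $X_{S'}$,
$$X_u\sim N(m,\varsigma_1^2),\qquad X_v=m'+A\sin X_u+\varsigma_2\xi .$$
Here $\xi$ is standard normal and independent of $X_u$. The numbers $m,m',\varsigma_1,\varsigma_2$ depend only on $X_{S'}$, and $\varsigma_1,\varsigma_2$ lie in a fixed compact subset of $(0,\infty)$.

Work under this conditional law. Let $\chi$ be the density of $\sin X_u$, and put $Y=\sin X_u+\varsigma_2\xi/A$. The Fisher information of $X_v$ is $\varsigma_2^{-2}\,\mathbb E\{\mathbb E[\xi\mid Y]^2\}$. Since $\mathbb E\xi=0$,
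$$\mathbb E\big|\mathbb E[\xi\mid Y]\big|\le\mathbb E\Big[|\xi|\,\big\|\chi(\cdot-\varsigma_2\xi/A)-\chi\big\|_1\Big].$$

The map $(m,\varsigma_1)\mapsto\chi$ is continuous into $L^1$ and periodic in $m$, so its range is compact. The right side therefore tends to zero uniformly as $A\to\infty$. Since $\mathbb E[\xi\mid Y]$ is bounded in $L^4$, it also tends to zero uniformly in $L^2$.

Choose $A$ so that the conditional Fisher information is always at most $1/4$. The conditional variance is then at least $4$ by the Cramér–Rao inequality. Both bounds pass from $S'$ to $S$ by monotonicity. ∎

Now take $\tau=\omega$. Identifiability follows from Theorem 1. We verify the other conditions in turn.

**Regularity.** Take the dictionary of functions $\sin x_i$, $\beta(x_j)x_i$ and $\beta(x_j)\sin x_i$ for $i,j\le7$, where $\beta$ ranges over the finitely many coefficients in Equation (5). For large $B$, every mechanism lies in $\mathcal F(\mathrm{Pa}(v))$. The noise variances are $1$, $\nu$ and $(1-\eta)/(1-\Delta)$, all of which lie in $[1-\eta,1]$.

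In the sampler, $W_v$ is the inner product of a standard normal vector $\xi\in\mathbb R^4$ with a possibly random vector of squared length at most $2$. Hence $|X_v|\le2A+\sqrt2\|\xi\|$, and
$$\mathbb E\exp(X_v^2/6)\le C.\tag{6}$$
Condition 1 follows after increasing $B$.

We also note that every marginal density is at most one. To see this, bound the ANM factors of the retained nodes by $(2\pi\sigma_v^2)^{-1/2}<1$, and integrate the other factors in reverse topological order.

**Ordering margin.** By Theorem 1, $G_\omega$ and $D^\omega$ have the same ancestral sets and current sources. An ancestral set $S$ is thus closed and meets each quadruple in a prefix of its path. Every source has noise information at least one.

Let $v$ be a nonsource. If a $D$-parent of $v$ is missing from $S$, Lemma 3 gives $I_v(S)\le1/4$. Otherwise $v$ lies in a quadruple $K$, which we may take to be forward, and an earlier node of its path is missing. Lemma 1 and Equations (4) and (5) leave three cases.

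- If $v=K_4$ and $S\cap K\subseteq\{K_1\}$, then $I_v(S)=1-\Delta$.
- If $v\in\{K_2,K_3\}$, then $I_v(S)\le(1+\eta/2)/(1+7\eta/8)\le1-\eta/4$.
- If $v=K_4$ and $S\cap K=\{K_1,K_2\}$, then $I_v(S)\le(1-\eta/16)^{-1}\le1+\eta/4$. In this case the gate lies in $S$, so $K_3$ is a source. Its noise information is $1+\eta/2$.

Since $\Delta\le\eta/4$, monotonicity gives $g_q(S)\ge\Delta$ for every $q\ge7$.

**Parent-omission margin.** Suppose a nondescendant set $T$ omits a parent $u$ of $v$. Equation (1) and $\sigma_v\le1$ give
$$\Gamma_v(T)\ge\mathbb E\operatorname{Var}(f_v\mid X_{V\setminus\{u\}}).$$
Put $F=\partial_uf_v$. Integration by parts in $x_u$, justified by the Gaussian decay of $h$, gives
$$\mathbb EF^2=-\mathbb E\Big[\big(f_v-\mathbb E[f_v\mid X_{V\setminus\{u\}}]\big)\big(\partial_uF+F\,\partial_u\log h\big)\Big].$$

The last factor has uniformly bounded $L^2$ norm. Indeed, $\partial_u\log h$ is a sum of at most twelve terms, the derivatives of the mechanisms grow at most linearly, and Equation (6) bounds all moments. By Cauchy–Schwarz, $\Gamma_v(T)\ge(\mathbb EF^2)^2/C$.

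Up to a possible factor $\lambda_v\ge1$, the function $F$ belongs to a fixed finite list of nonzero analytic functions of at most seven variables. Their zero sets have Lebesgue measure zero. The parent vectors are uniformly tight and have densities at most one. Hence $\mathbb P(|F|\ge c_1)\ge1/2$ for a uniform $c_1>0$, and $\Gamma_v(T)$ is uniformly bounded below.

**Residual gap.** Let $\pi$ be an order that is not topological. Since $\omega$ is the only acyclic state, $\pi$ is not topological for any $D^{\omega'}$. By Lemma 1, there is a first node $v$, with predecessor set $S$, at which one of the following occurs.

(i) A $D$-parent of $v$ lies outside $S$.

(ii) The set $S\cup\{v\}$ is closed, and the variance in Equation (5) is nonconstant.

In both cases $S$ is closed. We claim that $\delta_v(S)$ is bounded below uniformly over the networks, $\Delta$ and $\pi$.

Suppose instead that $\delta_v(S)\to0$ along a sequence, and choose nearly optimal $f$ and $\sigma$. Let $U$ contain the variables of $f$ and, in case (ii), the variables in Equation (5). Then $|U|\le14$. Pass to a subsequence on which the case and the functional forms are fixed after relabeling, the coefficients and $\Delta$ converge, and $(X_U,X_v)$ converges in law. The residual $R=X_v-f(X_U)$ is tight, so $\sigma$ stays bounded and may also be assumed to converge. In the limit, $R\sim N(0,\sigma^2)$ is independent of $X_U$.

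In case (i), Lemma 3 and uniform integrability give $\sigma^2\ge4$. The limit $X_v=f(X_U)+R$ then has $\mathbb E\exp(X_v^2/6)=\infty$. This contradicts Equation (6) and Fatou's lemma.

In case (ii), the limit satisfies $X_v=\mu(X_U)+\varsigma(X_{z_K})\xi$, with $\xi$ standard normal and independent of $X_U$. Independence of $R$ forces $\varsigma(X_{z_K})$ to be almost surely constant. But $\varsigma$ is analytic and nonconstant, so its level sets are countable, while the limit of $X_{z_K}$ has density at most one. This is again a contradiction.

Take $\gamma$ to be the smaller of the two uniform lower bounds. ∎

### A.6 Proof of Theorem 3

**Finite precision.** The reductions use the sampler of Section 3.3 on networks that have an acyclic state. Each step of the sampler magnifies numerical error by at most a constant times one plus the largest absolute Gaussian draw. Each coordinate has density at most one, by the argument in Appendix A.5, so it rarely lies near a rounding boundary. Thus $b$ binary digits of $n$ samples can be simulated within total variation $\epsilon$ in time polynomial in $n,p,b$ and $\log(1/\epsilon)$. We take $\epsilon$ below half the success probabilities used below and omit it from the notation.

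**Part (a).** Take a uniquely satisfiable 3-CNF formula, and build the network of Appendix A.3 with one clause per group. It has polynomial size and a unique acyclic state $\omega$. By Proposition 1, $P_0$ is the law of a model in $\mathcal M_p(0)$.

Both the density and the sampler are available without knowledge of $\omega$. Any topological order of $G_\omega$ reveals $\omega$, and hence the satisfying assignment. A polynomial-time ordering algorithm would therefore solve uniquely satisfiable formulas in randomized polynomial time. This implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).

**A consequence of rETH.** We use two published results.

- If 3-SAT on $\ell$ variables, under the promise of at most one solution, has randomized $O(2^{\epsilon\ell})$-time algorithms for every $\epsilon>0$, then so does 3-SAT (Calabro et al., 2008).
- For every $\epsilon>0$, a 3-CNF formula can be written in time $2^{\epsilon\ell}\operatorname{poly}(\ell)$ as a disjunction of at most $2^{\epsilon\ell}$ 3-CNF formulas on the same variables, each with $O_\epsilon(\ell)$ clauses (Impagliazzo et al., 2001).

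If the original formula has at most one solution, so does each formula in the disjunction. Under rETH there is therefore a $c_0>0$ with the following property.

$(*)$ No randomized algorithm finds the solution of every uniquely satisfiable 3-CNF formula with $m$ clauses, with probability at least $1/2$, in time $O(2^{c_0m})$.

**Replacing the hint.** Consider a network from Lemma 2 with $k$ parts and a unique acyclic state $\omega$. Let $\tau_0$ be the state in which every quadruple is backward. It differs from $\omega$ on exactly $2k$ quadruples. We claim that
$$\mathrm{KL}(P_{\omega,\Delta}\,\|\,P_{\tau_0,\Delta})\le C_1k\Delta^2.\tag{7}$$

The bijection between $X$ and $W$ does not depend on the hint, so we may apply the chain rule to the successive draws of $W$ in the sampler. Singletons and quadruples with equal hints contribute zero. In any other quadruple, the variances of the two ends differ by $O(\Delta)$, which contributes $O(\Delta^2)$. The middle pair has the same uniformly nonsingular conditional covariance under both laws. Its conditional means differ by $O(\Delta)(|W_{K_1}|+|W_{K_4}|)$, which contributes another $O(\Delta^2)$ in expectation. This proves Equation (7).

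Suppose an algorithm orders $\mathcal M_p(\Delta)$ from $n$ samples. By Proposition 1, it reveals $\omega$ with probability at least $2/3$ on samples from $P_{\omega,\Delta}$. Let $\alpha$ be the probability that it reveals $\omega$ on samples from $P_{\tau_0,\Delta}$, when stopped at its time bound. The data-processing inequality gives
$$nC_1k\Delta^2\ge\tfrac23\log(1/\alpha)-\log2,\qquad\text{so}\qquad\alpha\ge\tfrac13\exp\big(-\tfrac32C_1nk\Delta^2\big).\tag{8}$$

We can sample $P_{\tau_0,\Delta}$ without knowing $\omega$, and we can check whether a proposed state is acyclic. Hence $O(\exp(\tfrac32C_1nk\Delta^2))$ independent runs find $\omega$ with probability at least $1/2$.

**Part (b).** Suppose a polynomial-time algorithm orders $\mathcal M_p(\Delta_p)$ from $n\le c\Delta_p^{-2}\log p$ samples. One run, including simulation and checking, takes time $O(p^a)$ for some $a\ge2$. Fix an integer $k\ge12a/c_0$.

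Take a uniquely satisfiable 3-CNF formula with $m$ clauses, and divide the clauses into $k$ groups of size at most $\lceil m/k\rceil$. The graph $H$ has at most $N=k\,8^{\lceil m/k\rceil}$ vertices. Add isolated singletons so that the network has exactly $p=C_2N^2$ nodes. Then
$$p^a=O(2^{6am/k})=O(2^{c_0m/2}),\qquad k\log p\le5m+O_k(1).$$

By Equation (8), $O(\exp(7.5\,cC_1m))$ runs suffice. Choose $c$ with $7.5\,cC_1\le(c_0/2)\log2$. This choice depends on neither the algorithm nor the sequence $\Delta_p$. The total time is $O(2^{c_0m})$, which contradicts $(*)$.

**Part (c).** Give each occurrence of a variable its own copy, and tie the copies together by a cycle of implications. The new formula is uniquely satisfiable, has at most $4m$ clauses, and uses each variable in at most three clauses. With one clause per group, $H$ has $O(m)$ vertices and edges. After padding, the network has $p=C_3m$ nodes and $k\le p$.

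Suppose the algorithm takes time $O(2^{cp})$ and uses $n\le c\Delta_p^{-2}$ samples. By Equation (8), the solution is found in total time $2^{O(cm)}\operatorname{poly}(m)$, where the implied constant does not depend on $c$. For sufficiently small $c$, this contradicts $(*)$. ∎
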